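\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{How many moments does Feige's inequality need? The limit of the moment approach with the Berry--Esseen theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guo, He, Ling and Liu obtained the constant $0.1798$ in Feige's inequality from a truncation, four moments and the Berry--Esseen theorem, and suggested using higher moments. We determine how far this leads. Let $S$ be a sum of independent centered variables in $[-1,T]$, where $T\ge2$. We show that the best uniform lower bound on $\Prob[S<1]$ implied by the first $k\ge4$ moments of $S$ has order $\min\{1,\,k^2/T,\,k\log T/T\}$, whether or not the Berry--Esseen inequality is added as a constraint. Moreover, $\Theta(T/\log T)$ moments are necessary and sufficient to imply the full constant $1/e$. Consequently, their truncation combined with $k$ exact moments gives the constant $1/e-\Theta(1/(k\log k))$.
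\end{abstract}

\begin{keyword}
moment problem \sep small deviation \sep Feige's inequality \sep Berry--Esseen theorem \sep Chebyshev polynomials
\end{keyword}
\end{frontmatter}

\section{Introduction}

Feige's problem asks for the largest $\alpha$ such that
\begin{equation}\label{feige}
\Prob\Big[\sum_{i=1}^n X_i<1\Big]\ge\alpha
\end{equation}
for all independent $X_i\ge-1$ with mean zero. Feige \cite{Feige} proved $\alpha\ge1/13$ and conjectured $\alpha=1/e$. The improvements by He, Zhang and Zhang \cite{HZZ}, Garnett \cite{Garnett} and Guo, He, Ling and Liu \cite{GHLL} all condition away the summands with large upper values and then solve a moment problem for the remaining sum. The last of these papers also uses the Berry--Esseen theorem, and it closes by proposing higher moments as a way to narrow the gap to $1/e$.

The conjecture was proved in 2026, by other methods, by Fu et al.\ \cite{Fu} and by Nie and Wei \cite{NW}. Zhi Ling \cite{Ling} then proved Samuels' conjecture; see also \cite{HN,MS}. These results determine the true probability. They leave open how much of it is forced by the moments of the sum, which is all that the semidefinite program of the moment approach \cite{BP} sees. We answer that question; see Table \ref{tab}.

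\begin{table}[ht]
\centering\small
\caption{Constants in (\ref{feige}) and the information behind them.}\label{tab}
\begin{tabular}{lll}
\hline
Source & Constant & Method\\
\hline
\cite{HZZ} & $1/8$ & moments $1,2,4$\\
\cite{Garnett} & $0.14$ & moments $1,\dots,4$\\
\cite{GHLL} & $0.1798$ & moments $1,\dots,4$ and Berry--Esseen\\
\cite{Fu,NW,Ling} & $1/e$ & not the moment approach\\
Theorem \ref{rate} & $\ge 1/e-C/(k\log k)$ & truncation of \cite{GHLL}, $k$ exact moments\\
Theorem \ref{rate} & $\le 1/e-c/(k\log k)$ & the same, even with Berry--Esseen\\
\hline
\end{tabular}
\end{table}

Our first contribution concerns summands in $[-1,T]$ with $T\ge2$. For $k\ge4$, the worst-case bound given by $k$ moments has order
\[
\min\Big\{1,\ \frac{k^2}{T},\ \frac{k\log T}{T}\Big\},
\]
with or without the Berry--Esseen constraint (Theorems \ref{example} and \ref{lower}). It therefore tends to zero when $k=o(T/\log T)$. In contrast, once $k\ge CT/\log T$, \emph{every} real random variable $Z$ with the same first $k$ moments as the sum satisfies $\Prob[Z<1]>1/e$ (Theorem \ref{full}).

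Our second contribution is the resulting rate for the scheme of \cite{GHLL}. With $k$ exact moments and the best truncation level, its constant converges to $1/e$, and the gap has exact order $1/(k\log k)$ (Theorem \ref{rate}). The argument runs as follows.
\begin{itemize}
\item For the obstruction, we take a sum that is almost constant but has tiny atoms at multiples of the squares. Small changes to these atoms move nearly all the mass across the threshold without changing $k$ moments.
\item Chebyshev polynomials show that this example has the right order. They also show that $CT/\log T$ moments determine smooth statistics of the sum on its natural scale.
\item Smooth statistics do not immediately give $1/e$, since the extremal sums have a large atom exactly at the threshold. We show that at large scales only sums close to a Poisson law of mean one are critical. For these we construct a smooth minorant of the indicator that loses nothing to first order.
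\end{itemize}

General results on moment matching do not appear to give these statements. On a fixed interval, $k$ moments determine a law to within $O(1/k)$ in Wasserstein distance \cite{KV}, but here $n$ and the range of $Z$ are unbounded. Benjamini, Gurel-Gurevich and Peled \cite{BGP} apply the classical moment problem to sums of $k$-wise independent bits. Moucer, Taylor and Bach \cite{MTB} study relaxations based on the moments of the individual summands.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and logarithms are natural.

\section{The moment problem for a truncated sum}

For $T\ge1$, let $\mathcal S_T$ be the set of finite sums $S=\sum_iX_i$ of independent variables with $\E X_i=0$ and $-1\le X_i\le T$. Write $Z\sim_kS$ if $Z$ is a real random variable with $\E Z^j=\E S^j$ for $j=1,\dots,k$. The best uniform bound implied by $k$ moments is
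\[
\omega_k(T)=\inf\{\Prob[Z<1]:\ S\in\mathcal S_T,\ Z\sim_kS\}.
\]

To include the other information used in \cite{GHLL}, fix any valid constant $c_0$ in the Berry--Esseen theorem. One may take $c_0=0.56$ \cite{Shevtsova}, and necessarily $c_0>0.4$ \cite{Esseen}. Let $\hat\omega_k(T)$ be the infimum of $\Prob[Z\le1]$ over pairs $Z\sim_kS$ such that $S\in\mathcal S_T$ has two-point summands and variance $D>0$, and
\begin{equation}\label{BE}
\sup_x\big|\Prob[Z\le x\sqrt D]-\Phi(x)\big|\le c_0L,\qquad L=D^{-3/2}\sum_i\E|X_i|^3.
\end{equation}
Here $\Phi$ is the standard normal distribution function. Clearly $\omega_k\le\hat\omega_k$. The moments and $L$ come from the same sum, so every relation between them is accounted for, including the refinement that gives $0.1798$.

The truncation in \cite[Theorem 4.1]{GHLL}, which follows \cite{HZZ}, turns a bound $\omega$ on $\mathcal S_T$ into the constant $e^{-1/T}\omega$ for unbounded summands. Its parameter $\xi$ is our $1/T$. We therefore put
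\begin{equation}\label{alpha}
\alpha_k=\sup_{T\ge1}e^{-1/T}\omega_k(T),\qquad \hat\alpha_k=\sup_{T\ge1}e^{-1/T}\hat\omega_k(T).
\end{equation}
The computation in \cite{GHLL} concerns $k=4$ and $T=5$.

We will use the following result once, with $\delta=0.6$.

\begin{theorem}[{\cite[Corollary 1.3]{Ling}}]\label{ling}
If $X_1,\dots,X_n\ge-1$ are independent and centered and $\delta>0$, then $\Prob[\sum_iX_i<\delta]\ge\min\{\delta/(1+\delta),e^{-1}\}$.
\end{theorem}

The variance is a poor measure of scale here, because rare jumps can dominate it. Let $\psi(x)=e^{-x}-1+x$, and define the \emph{scale} of $S\in\mathcal S_T$ as the least $s\ge1$ such that
\[
\sum_i\E\psi(X_i/s)\le e^{-1}.
\]
By continuity, equality holds if $s>1$. For the rest of the paper, put
\[
\eps=\frac1s,\quad Y_i=\frac{X_i}s,\quad W=\frac Ss,\quad u=\max\Big\{1,\frac Ts\Big\},\quad \ell=1+\frac{\log u}2,\quad\theta=\frac\ell u\le1.
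\]

\begin{prop}\label{scale}
Every $S\in\mathcal S_T$ satisfies the following.
\begin{itemize}
\item[(a)] $\E e^{-W}\le e^{1/e}$, and $\E e^{-tW}\le\exp(t^2e^{t/s})$ for $t\ge1$.
\item[(b)] $\E e^{\theta W}\le e^2$.
\item[(c)] $\E(\eps-W)_+^2\ge c$.
\item[(d)] If $T\ge2$ and $k\ge KT/\log T$ with $K>0$, then $k\theta\ge\frac K2\sqrt{\min\{s,T\}}$.
\end{itemize}
\end{prop}

\begin{proof}
Since $\psi(x)\ge e^{-1}\min\{x^2,|x|\}$, we have $\sum_i\E\min\{Y_i^2,|Y_i|\}\le1$. For every real $t$,
\[
\E e^{-tW}=\prod_i\big(1+\E\psi(tY_i)\big)\le\exp\Big(\sum_i\E\psi(tY_i)\Big).
\]
Part (a) follows, because $\psi(tx)\le t^2e^{t/s}\min\{x^2,|x|\}$ for $x\ge-1/s$ and $t\ge1$.

For (b), note that $Y_i\le u$ and $\sum_i\E Y_i^2\le u$. Hence $\log\E e^{\theta W}\le\frac12\theta^2e^{\ell}u=\frac12\ell^2e^{2-\ell}\le2$.

If $s=1$, then (c) follows from $\E(\eps-W)=1$. If $s>1$, it follows from (a) and
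\[
1+e^{-1}\le\E e^{-W}\le1+\E[W_-e^{-W}]\le1+\big(\E W_-^2\;\E e^{-2W}\big)^{1/2}.
\]

For (d), if $s\ge T$, then $\theta=1$ and $k\ge K\sqrt T$. If $s<T$, then
\[
k\theta\ge Ks\,\frac{1+\frac12\log u}{\log u+\log s}\ge\frac{Ks}{2+\log s}\ge\frac K2\sqrt s.\qedhere
\]
\end{proof}

Finally, let $\tau_j$ be the Chebyshev polynomial, defined by $\tau_j(\cos\zeta)=\cos j\zeta$. It satisfies $|\tau_j|\le1$ on $[-1,1]$ and
\begin{equation}\label{cheb}
1+2j^2x\le|\tau_j(\pm(1+2x))|\le\cosh(2j\sqrt x)\le e^{2j\sqrt x}\qquad(x\ge0).
\end{equation}

\section{The order of the bound given by $k$ moments}

\subsection{Example: moving the main atom across the threshold}

We use the weights of a divided difference. Placing the nodes at the squares is an idea familiar from \v Spalek's dual polynomial for the OR function \cite{Spalek}. Here the weights must also be dominated by the law of an independent sum with bounded jumps, and this produces the factor $\log T$.

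\begin{theorem}\label{example}
For $k\ge2$ and $T\ge2$,
\[
\hat\omega_k(T)\le\frac{72\,k\min\{k,\,8\log T\}}{T}.
\]
\end{theorem}

\begin{proof}
Let $r=T/(k\min\{k,8\log T\})$. We may assume $r\ge72$. Note that $2rk\le T$. For $1\le i\le n:=k-1$, put
\[
t_i=ri^2,\qquad n_i=\lceil t_i/T\rceil,\qquad q_i=\frac1{2ri^4}.
\]

\emph{The sum.} For each $i$, take $n_i$ variables that equal $t_i/n_i$ with probability $q_i/(1+q_i)$ and $0$ otherwise. Let all these variables be independent, and let $J$ be their total. Every jump $t_i/n_i$ lies in $[r,T]$, and
\[
m:=\E J\le\sum_i\frac1{2i^2}<1.
\]
Thus $S=J-m$ belongs to $\mathcal S_T$ and has two-point summands. With $P_0=\Prob[J=0]$, we have
\begin{equation}\label{atoms}
\Prob[J=t_i]\ge P_0\,q_i^{n_i}\ge P_0\,q_i\,e^{-i^2/(2k)}.
\end{equation}
To check the second inequality, suppose first that $r=T/k^2$. Then $n_i=1$. Otherwise $r=T/(8k\log T)$, and $1/q_i\le2rk^4\le T^4$ gives
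\[
(n_i-1)\log(1/q_i)\le\frac{ri^2}T\cdot4\log T=\frac{i^2}{2k}.
\]

\emph{The perturbation.} Let $\rho=r/24$ and
\[
\Pi(x)=(x+\rho)\,x\,(x-3)\prod_{i=1}^n(1-x/t_i).
\]
Give each of the $k+2$ roots $x$ of $\Pi$ the weight $w(x)=3\rho/\Pi'(x)$. By Lagrange interpolation, $\sum_xw(x)f(x)=0$ for every polynomial $f$ of degree at most $k$. Directly from the definition,
\[
w(0)=-1,\qquad w(3)>0,\qquad 0<w(-\rho)\le3/\rho=72/r.
\]
For the remaining roots, we use
\[
\prod_{l\le n,\ l\ne i}\Big|1-\frac{i^2}{l^2}\Big|^{-1}=\frac{2\,(n!)^2}{(n-i)!\,(n+i)!}=2\prod_{l=1}^i\Big(1-\frac i{n+l}\Big)\le2e^{-i^2/(2k)}.
\]
It follows that
\[
|w(t_i)|\le\frac{6\rho\,e^{-i^2/(2k)}}{(t_i+\rho)(t_i-3)}\le\frac{12\rho}{t_i^2}\,e^{-i^2/(2k)}=q_i\,e^{-i^2/(2k)}.
\]
By (\ref{atoms}), adding the mass $P_0w(x)$ to the law of $J$ at each root $x$ gives a probability measure. Let it be the law of $Z+m$. Then $Z\sim_kS$. The atom at $0$ has been removed, so the only value of $Z+m$ below $3$ is $-\rho$. Hence $\Prob[Z\le1]\le72/r$.

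\emph{The Berry--Esseen constraint.} Let $b$ and $p$ range over the jump sizes and jump probabilities of the summands. Then $p\le1/144$ and $\sum p\le m/r\le1/r$. By H\"older's inequality,
\[
D^{3/2}\le\Big(\sum pb^2\Big)^{3/2}\le r^{-1/2}\sum pb^3.
\]
The sum of the absolute third moments is at least $\sum p(1-p)^3b^3\ge0.9\sum pb^3$. Thus $L\ge0.9\sqrt r>7$. So $c_0L>1$, and (\ref{BE}) holds.
\end{proof}

\subsection{A matching polynomial certificate}

\begin{theorem}\label{lower}
For $k\ge4$ and $T\ge2$,
\[
\omega_k(T)\ge c\min\{1,\ k^2/T,\ k\log T/T\}.
\]
\end{theorem}

\begin{proof}
Let $S\in\mathcal S_T$ and $Z\sim_kS$. Let $j$ be the largest odd integer with $3j+1\le k$, so that $j\ge k/9$. For an absolute constant $K\ge24$ to be fixed below, put
\[
r=K\max\Big\{1,\frac1{j\theta},\frac u{j^2}\Big\},\qquad M=j^2r,
\]
\[
h(v)=\frac{1+\tau_j(1+2v/M)}2,\qquad p(v)=v\,h(v)^2\,(2-h(v)).
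\]
Then $\deg p\le k$ and $\theta M\ge K\max\{j,\ell\}$. We estimate $p$ on three intervals using (\ref{cheb}).
\begin{itemize}
\item If $v>0$, then $d=h(v)-1$ satisfies $v/r\le d\le\sinh^2\sqrt{v/r}\le(v/r)e^v$, and $p(v)=v(1+d-d^2-d^3)$. Thus
\[
p(v)\ge v+v^2/r-(v^3+v^4)e^{3v}/r^2.
\]
Also $p(v)\le2r$, because $p(v)>0$ forces $d<1$ and hence $v<r$.
\item If $-M\le v\le0$, then $0\le h\le1$, so $v\le p(v)\le0$.
\item If $v<-M$, then $-e^{j|v|/M}\le h\le0$, because $j$ is odd and $2\sqrt{M(|v|-M)}\le|v|$. Hence
\[
0\ge p(v)\ge-3|v|e^{3j|v|/M}\ge-\frac{12}\theta e^{\theta|v|/2}.
\]
\end{itemize}
In particular, $p\le2r\mathbf 1_{(0,\infty)}$.

Let $V=\eps-W$. On the event $V<-M$ we have $W\ge|V|>M$. By Proposition \ref{scale}(b),
\[
\E\big[|p(V)|;\,V<-M\big]\le\frac{12e^2}{\theta}e^{-\theta M/2}\le\frac C{r^2}.
\]
The last step uses $r\le M$ and $\theta^{-3}\le e^{6\ell}\le e^{\theta M/4}$, which give $r^2/\theta\le(\theta M)^2e^{\theta M/4}$. Parts (a) and (c) of the same proposition now yield $\E p(V)\ge\eps+c/r-C/r^2$, with constants independent of $K$. Fixing $K$ large, we obtain
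\[
\Prob[Z<1]\ge\frac{\E p(\eps-Z/s)}{2r}=\frac{\E p(V)}{2r}\ge c\Big(\frac1{rs}+\frac1{r^2}\Big).
\]

If $r=K$, we are done. Otherwise $u=T/s>1$. If $r=Ku/j^2$, then $1/(rs)=j^2/(KT)$. The remaining case is $r=Ku/(j\ell)$. Here $1/(rs)\ge j\log T/(4KT)$ if $u\ge\sqrt T$, and $1/r^2\ge j^2/(K^2T)$ if $u<\sqrt T$.
\end{proof}

\section{A combination of moment matching and Poisson approximation}

We now raise the constant to $1/e$ when $k\ge CT/\log T$. An \emph{instance} is a tuple $(T,k,S,Z)$ with $S\in\mathcal S_T$ and $Z\sim_kS$. We work with sequences of instances and suppress the index. A sequence of smooth functions $\phi$ is \emph{regular} if the supports lie in one compact interval and, for each $N\ge0$, the $N$th derivatives are uniformly bounded.

\subsection{Smooth statistics}

The proof below starts from a polynomial identity of the classical moment problem \cite{Akhiezer}. It needs no assumption on the tails of $Z$.

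\begin{prop}\label{smooth}
If $k\theta\to\infty$ and $\phi$ is regular, then $\E\phi(Z/s)-\E\phi(W)\to0$. If also $s\to\infty$ and $k\theta\ge\sqrt s/4$, then this difference is $o(1/s)$.
\end{prop}

\begin{proof}
Choose $\beta\to\infty$ so slowly that eventually
\[
k\theta\ge2\beta^2B,\qquad\text{where }B=4\beta e^{2\beta/s}.
\]
Under the additional hypotheses we may take $\beta=s^{1/7}$. It therefore suffices to prove that the difference is $O(\beta^{-N/2})$ for every fixed $N$.

Put $j=\lfloor k/2\rfloor$ and $M=4j^2/(\beta^2B)$. Then $2j/\sqrt{BM}=\beta$, $2j/M\le\theta$ and $M\ge B\ge1$. Let
\[
q(x)=\tau_j\Big(1-2\,\frac{x+B}{B+M}\Big).
\]
On $[-B,M]$ we have $q^2\le1$. By (\ref{cheb}) and the arithmetic--geometric mean inequality, $q(x)^2\le e^{2jx/M}\le e^{\theta x}$ for $x>M$. In the same way, $q(x)^2\le e^{\beta|x|}\le e^{-\beta B-2\beta x}$ for $x<-B$. Proposition \ref{scale}(a) gives $\E e^{-2\beta W}\le e^{\beta B}$, so
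\[
\E q(Z/s)^2=\E q(W)^2\le2+e^2<10.
\]

Next we bound $q$ from below at $z=x+iy$, where $|x|\le B$ and $0<y\le1$. Write $(z+B)/(B+M)=\sin^2(\zeta/2)$ and $\gamma=|\mathrm{Im}\,\zeta|$, so that $q(z)=\cos j\zeta$. Then
\[
\frac y{B+M}\le2\,|\sin(\zeta/2)|\,|\mathrm{Im}\sin(\zeta/2)|\le2\sqrt{\frac{3B}{B+M}}\,\sinh(\gamma/2).
\]
Thus $\sinh(\gamma/2)\ge y/(5\sqrt{BM})$, which implies $\gamma/2\ge y/(6\sqrt{BM})$. Hence $|q(z)|\ge\sinh(j\gamma)\ge\sinh(\beta y/6)$.

As a function of $w$,
\[
\frac1{w-z}-\frac{q(w)^2}{(w-z)\,q(z)^2}
\]
is a polynomial of degree less than $k$. It has the same expectation at $Z/s$ and at $W$. Therefore
\begin{equation}\label{stieltjes}
\Big|\E\frac1{Z/s-z}-\E\frac1{W-z}\Big|\le\frac{20}{y\sinh^2(\beta y/6)}.
\end{equation}

Let $\phi_0=\phi$, and for $y>0$ let
\[
\phi_y(w)=\frac1\pi\int\phi(x)\,\mathrm{Im}\frac1{w-x-iy}\,dx.
\]
This is the convolution of $\phi$ with the Poisson kernel, and its Fourier transform is $e^{-y|t|}\hat\phi(t)$. Hence
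\[
\Big\|\sum_{l=0}^N(-1)^l\binom Nl\phi_{ly}\Big\|_\infty\le\frac1{2\pi}\int(1-e^{-y|t|})^N|\hat\phi(t)|\,dt=O(y^N).
\]
Take $y=\beta^{-1/2}$. Eventually $Ny\le1$ and $\phi$ is supported in $[-B,B]$. By (\ref{stieltjes}), $\E\phi_{ly}(Z/s)-\E\phi_{ly}(W)=O(\sqrt\beta\,e^{-\sqrt\beta/3})$ for $1\le l\le N$. The difference for $l=0$ is therefore $O(\beta^{-N/2})$.
\end{proof}

\subsection{Sums close to a Poisson law}

\begin{prop}\label{limit}
Every sequence of instances with $s\to\infty$ has a subsequence along which one of the following holds.
\begin{itemize}
\item[(i)] $W$ converges in law to some $W_\infty$ with $\Prob[W_\infty<0]>1/e$.
\item[(ii)] The measures $\mu(dx)=\psi(x)\sum_i\Prob[Y_i\in dx]$ converge weakly to a point mass of size $e^{-1}$ at $1$.
\end{itemize}
\end{prop}

The proof is in the appendix. In case (ii) the sum is made of jumps of size about $s$, and their number is approximately Poisson with mean one. The outcomes with exactly one jump lie near the threshold. Our minorant has slope one there, which offsets a change in the jump intensity. It is also strictly convex there, which offsets the fluctuations.

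\begin{prop}\label{local}
In case (ii) there is a regular sequence $\phi\le\mathbf 1_{(-\infty,\eps)}$ such that
\[
\E\phi(W)\ge e^{-1}\big(1+\eps/2-o(\eps)\big).
\]
\end{prop}

\begin{proof}
All estimates are for sufficiently late terms of the sequence.

\emph{Decomposition.} Let $p_i=\Prob[Y_i>0.1]$ and $q_i=p_i/(1-p_i)$. Represent
\[
Y_i=(1-I_i)(U_i-a_i)+I_iJ_i
\]
with all $I_i,U_i,J_i$ independent. Here $I_i$ is Bernoulli with mean $p_i$, and $J_i$ has the law of $Y_i$ given $Y_i>0.1$ (take $J_i=1$ if $p_i=0$). The variable $U_i-a_i$ has the law of $Y_i$ given $Y_i\le0.1$, with $a_i$ chosen so that $\E U_i=0$. Since $\E Y_i=0$ and $Y_i\ge-\eps$,
\[
a_i=q_i\E J_i\in[0,\eps],\qquad q_i\le10\eps,\qquad-\eps\le U_i\le1/8.
\]
By (ii),
\[
Q:=\sum q_i\to1,\qquad m:=\sum a_i\to1,
\]
\[
v:=\sum\E U_i^2\to0,\qquad\kappa:=\sum q_i\Prob[J_i\le0.98]\to0.
\]
Bennett's inequality \cite{Bennett} implies $\Prob[R\ge t]\le(ev/(tb))^{t/b}$ for a sum $R$ of independent centered variables that are at most $b$ and have total variance at most $v$. Apply it with $t=2b$ to both tails. Every subsum $R$ of the $U_i$ then satisfies
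\begin{equation}\label{bennett}
\Prob\big[R\notin[-0.01,0.25]\big]=O(v^2).
\end{equation}

\emph{The minorant.} Fix a smooth compactly supported $g$ with $-1\le g\le\mathbf 1_{(0,\infty)}$, such that $g=1$ on $[0.7,2]$, $g\ge0$ outside $(-0.05,0)$, and
\begin{equation}\label{g}
g(x)\ge x+c\min\{x^2,1\}\qquad(x\le0.95).
\end{equation}
To construct it, set $g(x)=x\chi(x)$ for $x\le0.7$. Choose $\chi$ smooth, with $\chi=0$ on $(-\infty,-0.05]$, $0\le\chi<1$ on $(-\infty,0)$, $\chi(0)=1$ and $\chi'(0)>0$. On $(0,0.7]$ require $1<\chi(x)\le1/x$, with $\chi(x)=1/x$ near $0.7$.

Put
\[
\lambda=\frac{e^{Q-1}-1}{(Q-1)m}\to1,\qquad\phi(w)=g(\lambda(\eps-w)),
\]
where $\lambda=1/m$ if $Q=1$. This sequence is regular. Let $V=\eps-W$ and $P_0=\prod_i(1+q_i)^{-1}\to e^{-1}$. We split $\E g(\lambda V)$ according to the number of indices with $I_i=1$, which we call jumps.

\emph{No jump.} This has probability $P_0$, and $V=\eps+m-\sum U_i$. By (\ref{bennett}), the contribution is at least $P_0-O(v^2)$.

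\emph{Two or more jumps.} The probability of two jumps of size at most $0.98$ is at most $\kappa^2$. Otherwise the jumps total at least $1.08$, and $V\le-0.07-R$, where $R$ is the sum of the $U_i$ with $I_i=0$. Then $g(\lambda V)=0$ unless $R<-0.01$. The contribution is at least $-\kappa^2-O(v^2)$.

\emph{One jump, at index $i$.} This has probability $P_0q_i$, and $V$ equals
\[
V_i=\eps+m-a_i-J_i-R_i,\qquad R_i=\sum_{l\ne i}U_l.
\]
Since $V_i\le0.91-R_i$, inequality (\ref{g}) applies to $\lambda V_i$ unless $R_i<-0.01$. On that event it fails by at most $C(1+|R_i|)$. By (\ref{bennett}) and the Cauchy--Schwarz inequality,
\[
\E g(\lambda V_i)\ge\lambda\E V_i+c\,\E\min\{V_i^2,1\}-O(v^{3/2}),
\]
uniformly in $i$. We claim that
\begin{equation}\label{gain}
\sum_iq_i\,\E\min\{V_i^2,1\}\ge c\,(v+\kappa).
\end{equation}
If $J_i\le0.98$ and $R_i\le0.01$, then $V_i\ge0.005$. Since $\Prob[R_i\le0.01]\ge1/2$, the left side of (\ref{gain}) is at least $c\kappa$. Next, let $v_i=v-\E U_i^2$, and let $\Delta$ be the difference of two independent copies of $R_i$. Then $\E\Delta^2=2v_i$ and $\E\Delta^4\le12v_i^2+v_i/32\le v_i$. Conditioning on $J_i$, we get
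\[
4\,\E\min\{V_i^2,1\}\ge\E\min\{\Delta^2,1\}\ge\E[\Delta^2-\Delta^4]\ge v_i.
\]
As $\sum q_iv_i\ge(Q-10\eps)v\ge v/2$, this proves (\ref{gain}).

\emph{Adding the three cases.} The gain (\ref{gain}) absorbs the errors $O(v^{3/2}+\kappa^2)$. Also $\sum q_i\E V_i=(Q-1)m+Q\eps-\sum q_ia_i$. By the choice of $\lambda$,
\[
\E\phi(W)\ge P_0\Big(e^{Q-1}+\lambda\Big(Q\eps-\sum q_ia_i\Big)\Big).
\]
Finally, $P_0=\exp(-Q+\frac12\sum q_i^2+O(\eps^2))$, and both $\sum q_i^2$ and $\sum q_ia_i$ are $O(\eps)$. Hence
\[
e\,\E\phi(W)\ge1+\eps+\frac12\sum q_i^2-\sum q_ia_i-o(\eps)\ge1+\eps-\frac12\sum a_i^2-o(\eps).
\]
Since $\sum a_i^2\le\eps m$ and $m\to1$, the proposition follows.
\end{proof}

\subsection{The full constant}

\begin{theorem}\label{full}
There is an absolute constant $C_*$ with the following property. If $T\ge2$, $k\ge C_*T/\log T$, $S\in\mathcal S_T$ and $Z\sim_kS$, then
\[
\Prob[Z<1]>1/e.
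\]
As $T\to\infty$, uniformly in such $k$, both $\omega_k(T)$ and $\hat\omega_k(T)$ equal
\[
\frac1e\Big(1+\frac{1+o(1)}{2T}\Big).
\]
\end{theorem}

By Theorem \ref{example}, the order $T/\log T$ cannot be lowered, even if $1/e$ is replaced by any positive constant.

\begin{proof}
\emph{Large scale.} Consider a sequence of instances with $T\ge2$, $k\ge T/\log T$, $k\to\infty$ and $s\to\infty$. We have $\theta=1$ when $s\ge T$, so Proposition \ref{scale}(d) gives $k\theta\ge\min\{k,\sqrt s/2\}\to\infty$. Pass to a subsequence as in Proposition \ref{limit}.

In case (i), choose a fixed smooth $\phi$ with compact support in $(-\infty,0)$, with $0\le\phi\le1$ and $\E\phi(W_\infty)>1/e$. Proposition \ref{smooth} gives
\begin{equation}\label{case1}
\liminf\Prob[Z<1]>1/e.
\end{equation}
In case (ii), $\liminf T/s\ge1$, because $Y_i\le T/s$. Hence eventually $k\theta\ge\sqrt s/4$. Propositions \ref{smooth} and \ref{local} give
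\begin{equation}\label{case2}
\Prob[Z<1]\ge\E\phi(Z/s)\ge\frac1e\Big(1+\frac{1-o(1)}{2s}\Big).
\end{equation}
So no such sequence can satisfy $\Prob[Z<1]\le1/e$ throughout. It follows that there is an absolute $s_0\ge1$ such that $\Prob[Z<1]>1/e$ whenever $s\ge s_0$ and $k\ge\max\{s_0,T/\log T\}$.

\emph{Bounded scale.} Suppose $s\le s_0$. Add to $S$ an independent centered variable with values $-0.2$ and $4s_0$, the latter having probability $p=0.2/(0.2+4s_0)$. By Proposition \ref{scale}(a),
\[
\Prob[S<0.6-4s_0]\le\Prob[W<-3]\le e^{-2}.
\]
Since $0.6/1.6>1/e$, Theorem \ref{ling} gives $e^{-1}\le(1-p)\Prob[S<0.8]+pe^{-2}$. Thus $\Prob[S<0.8]\ge e^{-1}+3\eta$ for an absolute $\eta>0$.

By Proposition \ref{scale}(a) again, there is an absolute $A$ with $\Prob[S<-A]\le\eta$. Fix a smooth compactly supported $f$ with $\mathbf 1_{[-A,0.8]}\le f\le\mathbf 1_{(-\infty,1)}$. Any sequence of functions $w\mapsto f(sw)$ with $1\le s\le s_0$ is regular. So Proposition \ref{smooth} provides an absolute $K_0$ such that $k\theta\ge K_0$ implies $|\E f(Z)-\E f(S)|\le\eta$. In that case
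\begin{equation}\label{case3}
\Prob[Z<1]\ge e^{-1}+\eta.
\end{equation}
By Proposition \ref{scale}(d), the first assertion holds with $C_*=\max\{s_0,2K_0\}$.

\emph{Asymptotics.} Any sequence of instances with $T\to\infty$ and $k\ge C_*T/\log T$ has a subsequence of one of two kinds. If $s$ stays bounded, the preceding step applies with its bound in place of $s_0$, because $k\theta\ge C_*s\ell/\log T$ alone need not be large enough only when $s>s_0$; we treat that range by the following quantitative form of the large scale step. By (\ref{case1}) and (\ref{case2}), the constant $s_0$ above may be chosen so that
\[
\Prob[Z<1]\ge e^{-1}\big(1+1/(3s)\big)
\]
whenever $s\ge s_0$ and $k\ge\max\{s_0,T/\log T\}$, and we fix it in this way. Together with (\ref{case3}), this shows that $\Prob[Z<1]$ stays above a constant larger than $1/e$ when $s$ is bounded. If instead $s\to\infty$, a further subsequence satisfies (\ref{case1}), or satisfies (\ref{case2}) with $\liminf T/s\ge1$. In all cases,
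\[
\liminf T\big(e\,\Prob[Z<1]-1\big)\ge1/2.
\]

For the opposite bound, take $Z=S$ with $n=\lceil T\rceil$ centered summands having values $-a$ and $T$, where $0<a<a_0=(T-1)/(n-1)\le1$. Then (\ref{BE}) holds, and $S\le1$ only if every summand equals $-a$. Let $a\to a_0$. Since $na_0=T-1+a_0\ge T-1/T$, we obtain, for every $k$ and every $T\ge2$,
\begin{equation}\label{binomial}
\hat\omega_k(T)\le\Big(1+\frac{a_0}T\Big)^{-n}\le\exp\Big(-\Big(1-\frac1{T^2}\Big)\Big(1-\frac1{2T}\Big)\Big).
\end{equation}
This completes the proof.
\end{proof}

\section{Application: the best constant from truncation and $k$ moments}

\begin{theorem}\label{rate}
For every $k\ge2$, the constants in (\ref{alpha}) satisfy
\[
\frac1e-\frac C{k\log k}\le\alpha_k\le\hat\alpha_k\le\frac1e-\frac c{k\log k}.
\]
\end{theorem}

\begin{proof}
For large $k$, take $T=k\log k/C_*$. Then $T\ge k$, so $k\ge C_*T/\log T$. Theorem \ref{full} gives $\alpha_k\ge e^{-1-1/T}$. Enlarging $C$ covers the remaining values of $k$.

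For the upper bound, let $T_0=Kk\log k$, where $K$ is a large absolute constant.
\begin{itemize}
\item If $T\ge T_0$, then Theorem \ref{example} gives $\hat\omega_k(T)\le576\,k\log T_0/T_0\le0.31$.
\item If $2\le T\le T_0$, then (\ref{binomial}) gives
\[
e^{-1/T}\hat\omega_k(T)\le\exp\Big(-1-\frac{(1-1/T)^2}{2T}\Big)\le\exp\Big(-1-\frac1{8T_0}\Big).
\]
\item If $1\le T\le2$, then long sums of symmetric signs, with $Z=S$, show that $\hat\omega_k(T)\le1/2$. Hence $e^{-1/T}\hat\omega_k(T)\le0.31$.
\end{itemize}
Since $0.31<1/e$, the result follows.
\end{proof}

\section{Summary}

For centered summands in $[-1,T]$, the moments of the sum give a vanishing worst-case bound when $k=o(T/\log T)$, and they give Feige's constant when $k\ge C_*T/\log T$. Higher moments thus take the scheme of \cite{GHLL} arbitrarily close to $1/e$, but no finite number of them reaches it. The Berry--Esseen constraint does not change the order of the gap.

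Three qualifications apply. Theorem \ref{rate} concerns the truncation with the factor $e^{-1/T}$, and another reduction could have another rate. The constant $C_*$ comes from a compactness argument and is not explicit. Theorem \ref{full} uses Theorem \ref{ling}, so it strengthens Feige's inequality without giving an independent proof of it. It would be interesting to know whether $k\log k\,(1/e-\alpha_k)$ converges.

\appendix
\section{Proof of Proposition \ref{limit}}

The conditional mean $r$ below is the quantity tracked in \cite{Ling,HN,MS}, with exponential tilting in place of their discrete moves. A closely related inequality for infinitely divisible laws, with a Poisson equality case, appears in \cite[Section 4]{EMC}. We include a full proof and claim no novelty for this step.

\emph{The limit law.} Each $\mu$ has mass $e^{-1}$ once $s>1$. Along a subsequence, these measures converge weakly on the compact space $[-1,\infty]$ to a measure $\mu_\infty$ carried by $[0,\infty]$. For $t>0$, the ratio $\psi(tx)/\psi(x)$ extends continuously to $[-1,\infty]$, with values $t^2$ at $0$ and $t$ at $\infty$. Also $\max_i\E\psi(tY_i)\to0$, because $Y_i\ge-1$ and $\E|Y_i|\le2\eps$. Hence
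\[
\log\E e^{-tW}\to\Lambda(t)=\delta t+\frac{\sigma^2t^2}2+\int_{(0,\infty)}\psi(tx)\,\nu(dx),
\]
where $\delta=\mu_\infty\{\infty\}$, $\sigma^2=2\mu_\infty\{0\}$ and $\nu(dx)=\mu_\infty(dx)/\psi(x)$. Note that $\Lambda(1)=e^{-1}$.

The variables $W$ are tight, since $\E|W|=2\E W_-\le2\E e^{-W}$. The variables $e^{-tW}$ are uniformly integrable by Proposition \ref{scale}(a). Along a further subsequence, $W$ therefore converges in law to $-V$, where $\E e^{tV}=e^{\Lambda(t)}$ for $t\ge0$. This identifies $V$ as infinitely divisible, with finite mean $\delta\ge0$ and no positive jumps. It is not identically zero, so $\Prob[V>0]>0$.

\emph{A differential inequality.} Let a subscript $t$ denote the law tilted by $e^{tV-\Lambda(t)}$, and put
\[
F(t)=\Prob_t[V>0],\qquad r(t)=\E_t[V\mid V>0],\qquad y(t)=r(t)-\Lambda'(t)\ge0.
\]
These functions are continuous on $[0,\infty)$ and smooth on $(0,\infty)$. They satisfy $(\log F)'=y$ and $r'=\mathrm{Var}_t(V\mid V>0)\ge0$, and $F(t)\to1$ as $t\to\infty$.

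For $t>0$ and smooth Lipschitz $f$, the covariance identity for infinitely divisible laws (see \cite{AH}) reads
\[
\mathrm{Cov}_t(V,f(V))=\sigma^2\E_tf'(V)+\int x\,\E_t[f(V)-f(V-x)]\,e^{-tx}\nu(dx).
\]
For complex exponentials it follows by differentiating $\Lambda$. Fourier inversion and a cutoff give the general case.

If $f$ is convex, the right side is at most $\Lambda''(t)\,\E_tf'(V)$. Approximate $x_+$ uniformly by such functions with $0\le f'\le\mathbf 1_{(0,\infty)}$. This gives
\[
F\,(r'+ry)=\mathrm{Cov}_t(V,V_+)\le F\Lambda''.
\]
Thus $y'\le-ry\le-r_0y$, where $r_0=r(0)>0$. Consequently
\[
-\log F(0)=\int_0^\infty y(t)\,dt\le\frac{y(0)}{r_0}=1-\frac\delta{r_0}\le1.
\]

\emph{The equality case.} If $F(0)>1/e$, we are in case (i). Otherwise $\delta=0$ and $y(t)=r_0e^{-r_0t}$. The differential inequality then forces $r\equiv r_0$, so $\Lambda(t)=\psi(r_0t)$. From $\Lambda(1)=e^{-1}$ we get $r_0=1$. Now
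\[
e^{-t}=\Lambda''(t)=\sigma^2+\int x^2e^{-tx}\,\nu(dx).
\]
By uniqueness of Laplace transforms, $\sigma=0$ and $\nu$ is the unit mass at $1$. This is case (ii). \qed

\end{document}
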